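# GRID-SVRG: A Variance-Reduced Algorithm for Active Polynomial Regression in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares on an $n$-dimensional space of multivariate polynomials needs only $O(n\log n)$ labels when the learner chooses the points. However, the known points of this kind are unstructured, and fitting them takes about $n^2$ operations. We propose a variance-reduced algorithm, GRID-SVRG, that removes this cost. For polynomials of degree $D$ in $d$ variables under any product distribution, it reaches relative error $1+\epsilon$ with $O(n\log n+n/\epsilon)$ nonadaptive queries. For every fixed $\gamma>0$, it uses $n^{1+\gamma}\mathrm{poly}(d)/\epsilon$ arithmetic operations, up to a logarithm of the precision. The time bound also holds for anisotropic spaces, hyperbolic crosses and the leading eigenspaces of Gaussian kernels. The method reduces the regression to a family of inductive tensor completion problems.

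## 1 Introduction

Polynomial regression is a basic tool in agnostic learning, kernel methods and surrogate modelling. In its active form, the learner knows the input distribution, chooses where to query, and competes with the best element of an $n$-dimensional space. The label complexity is well understood. Independent sampling from the Christoffel (leverage) distribution needs $O(n\log n+n/\epsilon)$ labels (Hampton and Doostan, 2015; Cohen and Migliorati, 2017), and Chen and Price (2019) reduced this to $O(n/\epsilon)$. These methods work with a dense design matrix that has at least $n^2$ entries. Since $n=\binom{d+D}{D}$ for degree $D$, this cost quickly dominates.

Structured points admit faster algorithms, but only in special cases. Interpolation on sparse grids takes nearly linear time (van der Hoeven and Schost, 2013), but it gives no constant-factor $L^2$ guarantee. Bartel et al. (2024) set out to combine near-optimal sampling with fast transforms, and did so for trigonometric polynomials by subsampling lattices. For full tensor-product spaces, Diao et al. (2019) obtain a cost of order $n\epsilon^{-d}$, and Fahrbach et al. (2022) obtain $\tilde O(n^{1.626}/\epsilon)$ at best. The full tensor-product space containing the polynomials of degree $D$ has dimension $(D+1)^d$, which can be exponentially larger than $n$. Fast multipoint evaluation (Ghosh et al., 2023) pays for this dimension too. To our knowledge, it has remained open whether near-optimal least squares in high dimension can run in almost linear time, even for Hermite or Legendre polynomials.

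We answer this question by building on LRSVRG-IMC of Yu et al. (2022), which adapts SVRG (Johnson and Zhang, 2013; Wang et al., 2017) to inductive matrix completion (IMC). That method subtracts the contribution of a snapshot on sampled entries, adds it back exactly, and maps the result through the side-information matrices. It also reuses a fixed collection of batches. We apply this scheme to random product grids. Our contributions are as follows.

(1) For every polynomial space whose index set is defined by an additive weight threshold, and every product distribution, we achieve time $n^{1+\gamma}\mathrm{poly}(d)/\epsilon$, up to a logarithm of the precision. This becomes $n^{1+o(1)}/\epsilon$ when $d=n^{o(1)}$. The exponent of $n$ is optimal, since the output has $n$ coefficients.

(2) For total-degree spaces, and whenever both $d$ and the individual degrees are $n^{o(1)}$, the speedup costs no labels. We use $O(n\log n+n/\epsilon)$ of them, as independent Christoffel sampling does, whatever the precision.

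(3) For $d=o(\log n)$, we obtain almost linear time and label complexity for every downward closed index set.

Several ingredients come from elsewhere. Iterated Monte Carlo correction of orthogonal expansions appears in Wasilkowski and Woźniakowski (2007) and Krieg (2019). Sampling each factor separately is used by Diao et al. (2019), and subsampling a structured set by Bartel et al. (2024). We estimate leverage scores by random projection, following Spielman and Srivastava (2011). Our random partitions are in the spirit of colour coding (Alon et al., 1995), and our order of tensor contractions resembles the unidirectional principle for sparse grids (Bungartz and Griebel, 2004). The new parts are a cover of the index set by products of small factors, and a cyclic use of batches that does not require any batch to be well conditioned.

## 2 Variance-Reduced Formulation

### 2.1 Notations

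Let $[d]=\{1,\dots,d\}$ and $\mathbb N=\{0,1,\dots\}$. The restriction of $\alpha\in\mathbb N^d$ to $I\subseteq[d]$ is written $\alpha_I$ and is called a *pattern* on $I$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the spectral norm of a matrix, or the $L^2$ norm of a function.

Let $\mu=\mu_1\otimes\cdots\otimes\mu_d$ be a probability measure, and let $\phi_{j,0},\phi_{j,1},\dots$ be real functions that are orthonormal in $L^2(\mu_j)$. For a pattern $\beta$ on $I$, put $\phi_\beta(x)=\prod_{j\in I}\phi_{j,\beta_j}(x_j)$. For a finite set $V$ of patterns, put
$$\phi_V(x)=(\phi_\beta(x))_{\beta\in V},\qquad \kappa_V(x)=\|\phi_V(x)\|^2 .$$

### 2.2 Problem Setup

We are given a list $\Lambda\subset\mathbb N^d$ of $n\ge2$ indices. Let $q_j=1+\max_{\alpha\in\Lambda}\alpha_j$ and $q=\max_jq_j$. A query at $x$ returns an independent label from the conditional law of $y$ given $x$. We assume only that $Ey^2<\infty$ when $x\sim\mu$. Let $f(x)$ and $\sigma^2(x)$ be the conditional mean and variance of $y$.

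With $p_c=\sum_{\alpha\in\Lambda}c_\alpha\phi_\alpha$, the objective is
$$\mathcal L(c)=E(y-p_c(x))^2=\mathrm{OPT}+\|c-c^*\|^2,\qquad c^*=\int f\phi_\Lambda\,d\mu. \tag{1}$$

*Property 1 (Threshold set).* We have $\Lambda=\{\alpha:\sum_jw_j(\alpha_j)\le\tau\}$ for known nondecreasing functions $w_j:\mathbb N\to[0,\infty]$ with $w_j(0)=0$.

Total degree corresponds to $w_j(a)=a$, anisotropic degree to $w_j(a)=g_ja$, and hyperbolic crosses to $w_j(a)=g_j\log(1+a)$.

*Property 2 (Univariate operations).* A draw from $\phi_{j,a}^2\,d\mu_j$ has unit cost. Moreover, there is $\theta\ge1$ such that the following holds for all $t\le q_j$ and any $m\le q$ points $z_i$. The matrix $(\phi_{j,a}(z_i))_{i\le m,\,a<t}$ and its transpose can be applied, and its squared row norms computed, in $\theta(t+m)$ operations.

Independent Christoffel sampling uses the same draws; see Narayan (2017). Any basis with unit-cost evaluation has $\theta=O(q)$.

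Orthogonal polynomials with a known three-term recurrence have $\theta=\mathrm{polylog}(q)$. Indeed, conversion to the monomial basis takes nearly linear time (Bostan et al., 2010), as do multipoint evaluation and the transposes of both maps (Bostan et al., 2003). The row norms follow from the Christoffel–Darboux formula. Multiplying all the polynomials by one fixed function does not affect the bound.

We count operations in exact real arithmetic, with unit cost for uniform and Gaussian draws. Three definitions are needed.

**Definition 1.** Given a partition of $[d]$ into blocks $I_1,\dots,I_b$, a *box* is a product $V=V_1\times\cdots\times V_b$, where $V_\ell$ is a set of patterns $\beta$ on $I_\ell$ with $\beta_j<q_j$. A *random grid* for $V$ is $Z=Z_1\times\cdots\times Z_b$, where $Z_\ell$ consists of $|V_\ell|$ draws with density $\kappa_{V_\ell}/|V_\ell|$ relative to $\bigotimes_{j\in I_\ell}\mu_j$. All draws are independent, and repeated points are kept as separate copies.

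To make such a draw, pick $\beta\in V_\ell$ uniformly and sample each coordinate from $\phi_{j,\beta_j}^2d\mu_j$. The values on $Z$ of an expansion supported on $V$ are $(\mathbf X_1\otimes\cdots\otimes\mathbf X_b)c$, where $\mathbf X_\ell=(\phi_\beta(z))_{z\in Z_\ell,\beta\in V_\ell}$. For $b=2$, this is the IMC model $\mathbf X_L\mathbf M\mathbf X_R^{\mathrm T}$.

**Definition 2.** A *cover* is a partition of $\Lambda$ into nonempty *pieces* $\Gamma$, each equipped with a box $V\supseteq\Gamma$. Different boxes may use different blocks. The *effective size* of the cover is $n_*=(\sum_\Gamma\sqrt{|\Gamma|})^2$.

**Definition 3.** Let $w(\beta)=\sum_{j\in I}w_j(\beta_j)$ for a pattern $\beta$ on $I$. For $\alpha\in\Lambda$, the *rank* $r_I(\alpha)$ of the pattern $\alpha_I$ is the number of patterns $\beta$ on $I$ with $w(\beta)\le w(\alpha_I)$. We write $r_j$ for $r_{\{j\}}$, and $r_\emptyset=1$.

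Algorithm 1 constructs a cover. A coordinate of large rank gets its own block, where a univariate transform is available. The other coordinates are scattered among $L$ blocks, so that each of these blocks carries few patterns.

---
**Algorithm 1** Initialization

**Input:** $\Lambda$, the weights $w_j$, an integer $L\ge2$. Set $k=8L^4$.

1. For each $\alpha\in\Lambda$, let $H=\{j:r_j(\alpha)>n^{1/k}\}$ and $t_j=\lceil\log_2r_j(\alpha)\rceil$. Call $(H,(t_j)_{j\in H})$ the *type* of $\alpha$.
2. For each $\alpha$, scan $[d]\setminus H$ in increasing order and cut it greedily into maximal runs $J_1,J_2,\dots$ with $r_{J_i}(\alpha)\le n^{1/k}$. These runs depend on $\alpha$.
3. For each type, let $\Delta$ be the set of indices of that type, and define $\rho$ by $n^\rho=n/\prod_{j\in H}2^{t_j-1}$. While $\Delta\ne\emptyset$:
   - Assign each $j\notin H$ independently and uniformly to one of $I_1,\dots,I_L$.
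   - Let $\Gamma$ consist of those $\alpha\in\Delta$ that satisfy
   $$\sum_i\log_n r_{J_i\cap I_\ell}(\alpha)\le\frac{\rho}{L}+\frac1{L^2}\quad\text{for all }\ell\in[L]. \tag{2}$$
   - If $|\Gamma|\ge\frac34|\Delta|$, remove $\Gamma$ from $\Delta$ and record it as a piece. Its box has the factor $\{0,\dots,\min(2^{t_j},q_j)-1\}$ on each $j\in H$, and the factor $\{\alpha_{I_\ell}:\alpha\in\Gamma\}$ on each nonempty $I_\ell$.

**Output:** the recorded pieces and boxes.

---

## 3 GRID-SVRG Algorithm

Fix a cover with $P$ pieces whose boxes have at most $b$ blocks, and let $R=2^{b+3}P$. A *batch* is generated as follows, independently for each piece $\Gamma$ with box $V$. Put $v_\Gamma=\sqrt{|\Gamma|/n_*}$, so that $\sum_\Gamma v_\Gamma=1$.

1. Draw $R$ independent random grids for $V$. Let $\mathcal Z_\Gamma$ be the multiset of all their points.
2. Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_4\in\mathbb R^\Gamma$. For each $z\in\mathcal Z_\Gamma$, compute
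$$\hat\kappa(z)=\frac14\sum_{i=1}^4\langle\xi_i,\phi_\Gamma(z)\rangle^2,\qquad h(z)=\frac{16\,\hat\kappa(z)}{v_\Gamma R\,\kappa_V(z)}.$$
3. Independently for each $z$, query it $\lfloor h(z)\rfloor$ or $\lceil h(z)\rceil$ times, so that the expected number of queries is $h(z)$. Let $\Omega_\Gamma$ be the resulting multiset of pairs $(z,y)$.

The batch maps a snapshot $c$ to the vector $\mathcal T(c)$ given by
$$\mathcal T(c)_\Gamma=c_\Gamma+\sum_{(z,y)\in\Omega_\Gamma}\frac{v_\Gamma}{16\,\hat\kappa(z)}\,\bigl(y-p_c(z)\bigr)\,\phi_\Gamma(z). \tag{3}$$

Eq. (3) has the three terms of a semi-stochastic estimate: the sampled coefficients of the target, minus the sampled coefficients of the snapshot, plus the exact coefficients of the snapshot. By orthonormality, the exact term is simply $c$, and the update is also a stochastic gradient step of length one for $\mathcal L/2$.

Only a few grid entries are labelled. Nevertheless, we evaluate $p_c$ on the whole grid, zero the unobserved residuals, and apply the transposed feature matrices. This is faster than handling the observed points one at a time.

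---
**Algorithm 2** GRID-SVRG

**Input:** a cover; parameters $\epsilon,\delta,\nu\in(0,1/2]$.

1. Set $T=\lceil\log_4(4n/\delta)\rceil$, $S=\lceil\log_4(1/\nu)\rceil$ and $M=\lceil1/\epsilon\rceil$.
2. Generate $T+M$ independent batches, with maps $\mathcal T_1,\dots,\mathcal T_{T+M}$.
3. Set $c^0=0$. For $s=1,\dots,S$, let $c^s=\mathcal T_T\circ\cdots\circ\mathcal T_1(c^{s-1})$.

**Output:** $\hat c=\frac1M\sum_{i=1}^M\mathcal T_{T+i}(c^S)$.

---

Grid points are strongly dependent, and our bound for a single batch applies only to a fixed error vector. The composition of $T$ batches, however, contracts all error vectors at once. This allows Step 3 to reuse its labels, so the number of queries does not depend on $\nu$. The formal guarantees are given in the appendix.

## 4 Evaluation

We evaluate the bounds of the appendix on three learning problems; we report no numerical experiments. Write
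$$K=\log(n/\delta)\log(1/\nu)+1/\epsilon .$$

### Low-Degree Polynomials

Let $\Lambda=\{\alpha:\sum_j\alpha_j\le D\}$ with $D\ge1$, and let the $\phi_{j,a}$ be orthonormal polynomials. For every fixed $\gamma>0$, the guarantee of Theorem 1 is achieved with
$$O(n\log(n/\delta)+n/\epsilon)\ \text{queries and}\ O_\gamma\bigl(n^{1+\gamma}d^{O_\gamma(1)}K\bigr)\ \text{operations}.$$
The constant in the query bound is absolute.

To see this, choose $L$ as in Remark 1. By convexity, $(1+1/i)^k\le1+2^k/i$ for $i\ge1$. If $d\ge2^k$, then
$$n=\prod_{i=1}^D(1+d/i)\ge\prod_{i=1}^D(1+1/i)^k=q^k,$$
so Theorem 1 applies with $G=1$.

If $d<2^k$, use a single piece with the box $\{0,\dots,D\}^d$ and singleton blocks. Then $n_*=n$, and the box has at most $d!\,n=O_\gamma(n)$ elements. Lemmas 1–3 give the claim.

Exchanging $d$ and $D$ in the displayed inequality shows that $d=n^{o(1)}$ whenever $D\to\infty$. In that regime the time is $n^{1+o(1)}K$. The same two cases handle multilinear polynomials on a biased cube, where $q=2$.

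### Product Kernels

Consider a product kernel whose univariate factors have known eigenfunctions $\phi_{j,a}$ and nonincreasing eigenvalues $\lambda_{j,a}$. Put $\lambda_\alpha=\prod_j\lambda_{j,\alpha_j}$. The set $\Lambda=\{\alpha:\lambda_\alpha\ge\lambda\}$ satisfies Property 1 with $w_j(a)=\log(\lambda_{j,0}/\lambda_{j,a})$. Its size is at most twice the effective dimension $\sum_\alpha\lambda_\alpha/(\lambda_\alpha+\lambda)$.

If $f$ lies in the kernel's Hilbert space $\mathcal H$, then $\|f-p_{c^*}\|^2\le\lambda\|f\|_{\mathcal H}^2$. Theorem 1 therefore gives
$$E\bigl[\|f-p_{\hat c}\|^2\mathbf 1_{\mathcal E}\bigr]\le(1+\epsilon)\lambda\|f\|_{\mathcal H}^2+\epsilon E\sigma^2(x)+\nu\|f\|^2 .$$
For the Gaussian kernel under a Gaussian product measure, the eigenfunctions are Hermite polynomials times a fixed function (Rasmussen and Williams, 2006, Section 4.3). The time is then almost linear in the effective dimension, provided $d=n^{o(1)}$.

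### Other Convex Losses

Let $\psi(\cdot,y)$ be convex and 1-Lipschitz, such as the absolute, hinge or logistic loss. We wish to minimize $E\psi(p_c(x),y)$ over $\|c\|\le B$.

In the sum in Eq. (3), replace $y-p_c(z)$ by a subgradient $\psi'(p_c(z),y)$. Apply Lemma 1 to these labels with the zero snapshot. The sum is an unbiased subgradient of the objective, with variance at most $1/4$. By Bessel's inequality, its second moment is at most $5/4$. Averaged projected stochastic subgradient descent thus reaches expected excess loss $\epsilon$ with $O(1+B^2/\epsilon^2)$ fresh batches, each at the cost stated in Theorem 2.

## 5 Conclusions

Under a product distribution, low-degree least squares can be solved in almost linear time with no more labels than independent Christoffel sampling. The time bound extends to all threshold sets.

The result has limits. It concerns chosen queries and exact arithmetic, and the polynomial in $d$ has large degree. Large individual degrees can multiply the number of labels by the factor $G$ of Theorem 1. We do not obtain almost linear time for arbitrary downward closed sets in dimension $\Omega(\log n)$.

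# Appendix of GRID-SVRG

## Analysis of GRID-SVRG

Let $k=8L^4$ and $Q=2(d+1)(2+\log_2n)$. Set $G=1$ if $q^k\le n$, and $G=Q^k$ otherwise. Implied constants are absolute unless a subscript indicates otherwise.

*Theorem 1 (GRID-SVRG).* Assume Properties 1 and 2, and run Algorithm 2 on the output of Algorithm 1. The queries are nonadaptive. There is an event $\mathcal E$ of probability at least $1-\delta$, determined before any label is seen, such that
$$E\bigl[(\mathcal L(\hat c)-\mathrm{OPT})\mathbf 1_{\mathcal E}\bigr]\le\epsilon\,\mathrm{OPT}+\nu\|f\|^2. \tag{4}$$
The expected number of queries is $O\bigl(Gn(\log(n/\delta)+1/\epsilon)\bigr)$. The expected number of operations is at most
$$\theta\,n^{1+3/L}\,Q^{O(L^5)}\bigl(\log(n/\delta)\log(1/\nu)+1/\epsilon\bigr).$$

For example, take $\delta=0.01$. By Markov's inequality, the excess loss is at most $12(\epsilon\,\mathrm{OPT}+\nu\|f\|^2)$ with probability at least $0.9$.

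The quality of the cover is described by the next theorem.

*Theorem 2 (Initialization).* Assume Properties 1 and 2. Algorithm 1 takes $nQ^{O(k)}$ expected operations. Its cover has $P\le Q^{k+1}$ pieces, $b\le k+L$ blocks per box, and $n_*\le4Gn$. Generating a batch, or applying its map once, takes at most $\theta n^{1+3/L}Q^{O(L^5)}$ expected operations.

In low dimension, Property 1 can be dropped.

*Theorem 3 (Downward closed sets).* Let $\Lambda$ be any downward closed set, let $d=o(\log n)$, and assume Property 2. There is a cover on which Algorithm 2 satisfies Eq. (4) with $n^{1+o(1)}(\log(1/\delta)+1/\epsilon)$ expected queries and $\theta n^{1+o(1)}K$ expected operations.

*Remark 1 (Computational complexity).* For fixed $\gamma\in(0,1]$, take $L=\lceil4/\gamma\rceil$. For orthogonal polynomials, the cost in Theorem 1 becomes $O_\gamma(n^{1+\gamma}d^{O(\gamma^{-5})}K)$.

If $d=n^{o(1)}$, take $L=\lfloor(\log n/\log Q)^{1/6}\rfloor$. Then $L\to\infty$ and $Q^{O(L^5)}=n^{O(1/L)}$, so the cost is $\theta n^{1+o(1)}K$. If also $q=n^{o(1)}$, replace $Q$ by $\max(Q,q)$ in this choice of $L$. Then $q^k\le n^{8/L^2}\le n$ for large $n$. Hence $G=1$, and the cost is $n^{1+o(1)}K$ for any bases with unit-cost evaluation.

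## A Detailed Proofs

### A.1 Proof of Theorem 1

We use three lemmas, none of which needs Property 1. Lemmas 1 and 2 are proved in A.2, and Lemma 3 in A.3.

**Lemma 1 (Variance of a batch).** For any cover, a batch makes $16n_*$ queries in expectation. For every fixed $c$,
$$E\,\mathcal T(c)=c^*,\qquad E\|\mathcal T(c)-c^*\|^2\le\tfrac14\bigl(\mathrm{OPT}+\|c-c^*\|^2\bigr).$$

**Lemma 2 (Reuse of batches).** For any cover, the output of Algorithm 2 satisfies Eq. (4), with an event $\mathcal E$ as in Theorem 1.

**Lemma 3 (A box on a grid).** Assume Property 2. Let $U=\prod_\ell U_\ell$ be a box, and let $Z=\prod_\ell Z_\ell$ be a product of point sets on the same blocks. Let $N\ge1$, and suppose that each block satisfies one of the following:

- (a) it is a single coordinate, $U_\ell$ is an initial segment of $\mathbb N$, and $|Z_\ell|\le q$;
- (b) $|Z_\ell|\le N$.

Then the matrix $(\phi_\alpha(z))_{z\in Z,\alpha\in U}$ and its transpose can be applied in $O(d\theta N(|U|+|Z|+q))$ operations. The values of $\kappa_U$ on $Z$ can be computed at the same cost.

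*Proof (Proof of Theorem 1).* No step of the batch construction depends on a label, so the queries are nonadaptive. Lemma 2, applied conditionally on the cover, gives Eq. (4). By Lemma 1 and Theorem 2, the expected number of queries is at most $64Gn(T+M)$. Algorithm 2 generates $T+M$ batches and applies a batch map $ST+M$ times. The operation count then follows from Theorem 2. ∎

### A.2 Proofs of Lemmas 1 and 2

*Proof (Proof of Lemma 1).* We first study one random grid $Z$ for a box $V$ with $b$ blocks. Since $\kappa_V=\prod_\ell\kappa_{V_\ell}$, each of the $|V|$ grid points has density $\kappa_V/|V|$. Thus, for integrable $u$,
$$E\sum_{z\in Z}\frac{u(z)}{\kappa_V(z)}=\int_{\{\kappa_V>0\}}u\,d\mu. \tag{5}$$
For $g\in L^2(\mu)$, define $\mathcal A_Zg=\sum_{z\in Z}g(z)\phi_V(z)/\kappa_V(z)$. Eq. (5) gives $E\mathcal A_Zg=\int g\phi_V\,d\mu$. We claim that
$$E\|\mathcal A_Zg\|^2\le2^b\|g\|^2. \tag{6}$$

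For $b=1$, the summands are independent. Their squared norms are $g(z)^2/\kappa_V(z)$, so the variance is at most $\|g\|^2$ by Eq. (5). The squared norm of the mean is at most $\|g\|^2$ by Bessel's inequality.

For $b>1$, write $Z=Z_1\times Z'$. For $\beta\in V_1$, put
$$g_\beta(x')=\sum_{z\in Z_1}\frac{g(z,x')\phi_\beta(z)}{\kappa_{V_1}(z)}.$$
Apply the case $b=1$ for each $x'$ and integrate. This gives $E\sum_\beta\|g_\beta\|^2\le2\|g\|^2$. The entries of $\mathcal A_Zg$ with first pattern $\beta$ form the vector $\mathcal A_{Z'}g_\beta$. Since $Z'$ is independent of $Z_1$, induction conditional on $Z_1$ proves Eq. (6).

Now fix a piece $\Gamma$ with box $V$. Let $g=f-p_c$, and let $W_\Gamma$ be the sum in Eq. (3). Given the grids, $4\hat\kappa(z)/\kappa_\Gamma(z)$ has the $\chi^2_4$ law wherever $\kappa_\Gamma(z)>0$. Therefore
$$E_\xi\,\hat\kappa(z)=\kappa_\Gamma(z),\qquad E_\xi\,\frac{\kappa_\Gamma(z)}{\hat\kappa(z)}=2. \tag{7}$$
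Points with $\kappa_\Gamma(z)=0$ are never queried and have $\phi_\Gamma(z)=0$, so we omit them.

Let $\mathcal F$ denote the grids and the Gaussian vectors. Given $\mathcal F$, the sums of the residuals $y-p_c(z)$ at different elements of $\mathcal Z_\Gamma$ are independent. The number of queries at $z$ has mean $h(z)$ and variance at most $h(z)$. Hence the residual sum at $z$ has mean $h(z)g(z)$ and variance at most $h(z)(g(z)^2+\sigma^2(z))$. Substituting the definition of $h$, we obtain
$$E[W_\Gamma\mid\mathcal F]=\frac1R\sum_{z\in\mathcal Z_\Gamma}\frac{g(z)\phi_\Gamma(z)}{\kappa_V(z)}, \tag{8}$$
$$E\bigl[\|W_\Gamma-E[W_\Gamma\mid\mathcal F]\|^2\bigm|\mathcal F\bigr]\le\frac{v_\Gamma}{16R}\sum_{z\in\mathcal Z_\Gamma}\frac{\kappa_\Gamma(z)}{\hat\kappa(z)}\cdot\frac{g(z)^2+\sigma^2(z)}{\kappa_V(z)}. \tag{9}$$

The right side of Eq. (8) is the average of $R$ independent copies of $(\mathcal A_Zg)_\Gamma$. Its mean is $c^*_\Gamma-c_\Gamma$, which proves $E\mathcal T(c)=c^*$. By Eq. (6), its variance is at most $2^b\|g\|^2/R\le\mathcal L(c)/(8P)$.

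By Eqs. (5) and (7), the right side of Eq. (9) has expectation at most $v_\Gamma\mathcal L(c)/8$. Summing over the pieces gives
$$E\|\mathcal T(c)-c^*\|^2\le\sum_\Gamma\Bigl(\frac1{8P}+\frac{v_\Gamma}8\Bigr)\mathcal L(c)=\frac{\mathcal L(c)}4,$$
and Eq. (1) yields the stated bound.

Finally, Eqs. (5) and (7) show that the expected number of queries for $\Gamma$ is $16|\Gamma|/v_\Gamma=16\sqrt{|\Gamma|n_*}$. These numbers sum to $16n_*$. ∎

*Proof (Proof of Lemma 2).* Each $\mathcal T_t$ is affine, and its linear part $\mathbf B_t$ does not depend on the labels. Lemma 1 with $y\equiv0$ gives $E\|\mathbf B_tu\|^2\le\|u\|^2/4$ for every fixed $u$.

Let $\mathbf B=\mathbf B_T\cdots\mathbf B_1$. Apply this inequality successively to each standard basis vector, using independence of the batches. We get
$$E\|\mathbf B\|_F^2\le n4^{-T}\le\delta/4.$$
By Markov's inequality, the event $\mathcal E=\{\|\mathbf B\|\le1/2\}$ has probability at least $1-\delta$.

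Let $\zeta=\mathcal T_T\circ\cdots\circ\mathcal T_1(c^*)-c^*$. Each batch is used only once in this expression. By Lemma 1, the mean squared error $a_t$ after $t$ batches satisfies $a_0=0$ and $a_t\le(\mathrm{OPT}+a_{t-1})/4$. Thus $E\|\zeta\|^2\le\mathrm{OPT}/3$.

Every pass in Step 3 applies the same affine map, so
$$c^s-c^*=\mathbf B(c^{s-1}-c^*)+\zeta .$$
On $\mathcal E$, this implies $\|c^S-c^*\|\le2^{-S}\|c^*\|+2\|\zeta\|$. Since $\|c^*\|\le\|f\|$,
$$E\bigl[\|c^S-c^*\|^2\mathbf 1_{\mathcal E}\bigr]\le2\nu\|f\|^2+\tfrac83\mathrm{OPT}.$$

Conditionally on the first $T$ batches, the vectors $\mathcal T_{T+i}(c^S)$ are independent with mean $c^*$. Lemma 1 then gives
$$E\bigl[\|\hat c-c^*\|^2\mathbf 1_{\mathcal E}\bigr]\le\frac1{4M}\Bigl(\tfrac{11}3\mathrm{OPT}+2\nu\|f\|^2\Bigr)\le\epsilon\,\mathrm{OPT}+\nu\|f\|^2 .$$
By Eq. (1), this is Eq. (4). ∎

### A.3 Proof of Lemma 3

The matrix equals $\bigotimes_\ell\mathbf X_\ell$, where $\mathbf X_\ell=(\phi_\beta(z))_{z\in Z_\ell,\beta\in U_\ell}$.

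For blocks of kind (b), we form $\mathbf X_\ell$ explicitly. Property 2 with $m=1$ tabulates all the required univariate values in $O(d\theta Nq)$ operations. Multiplying them out takes $O(dN|U|)$ more.

Apply the factors one at a time, starting with all those for which $|Z_\ell|\le|U_\ell|$. The array first shrinks and then grows, so its size never exceeds $\max(|U|,|Z|)$. On one fibre, a factor costs $\theta(|U_\ell|+|Z_\ell|)$ in case (a) and $O(N|U_\ell|)$ in case (b). Hence each of the at most $d$ factors costs $O((\theta+N)\max(|U|,|Z|))$ in total.

For the transpose, apply the transposed factors in reverse order. Finally, $\kappa_U(z)$ is the product of the squared norms of the corresponding rows of the $\mathbf X_\ell$. ∎

### A.4 Proof of Theorem 2

We need two facts about ranks.

**(R1)** If $A_1,\dots,A_u$ are disjoint subsets of $I$ and $\alpha\in\Lambda$, then $\prod_ir_{A_i}(\alpha)\le r_I(\alpha)\le n$.

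Indeed, choose on each $A_i$ a pattern of weight at most $w(\alpha_{A_i})$, and put zeros on the rest of $I$. This gives distinct patterns on $I$ of weight at most $w(\alpha_I)$. Extending any such pattern by zeros gives an element of $\Lambda$.

**(R2)** At most $s$ of the patterns $\{\alpha_I:\alpha\in\Lambda\}$ have rank at most $s$. If $I=\{j\}$, they form an initial segment of $\mathbb N$.

Indeed, the rank of the heaviest such pattern counts all of them. The second statement holds because $w_j$ is nondecreasing.

*Types and runs.* By (R1), $|H|<k$. Hence there are at most $(1+d\lceil\log_2n\rceil)^k\le Q^k$ types. Since $r_j\le q_j$, there is only one type when $q^k\le n$. In either case there are at most $G$ types.

Every coordinate outside $H$ has rank at most $n^{1/k}$, so the runs are well defined. By maximality and (R1), the union of two consecutive runs has rank greater than $n^{1/k}$. By (R1) again, there cannot be $k$ disjoint such pairs. Thus each $\alpha$ has fewer than $2k$ runs.

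*Probability of Eq. (2).* Fix $\alpha\in\Delta$, and put $Y_{i\ell}=\log_nr_{J_i\cap I_\ell}(\alpha)$. Since $r_j(\alpha)>2^{t_j-1}$ for $j\in H$, (R1) gives
$$0\le Y_{i\ell}\le1/k,\qquad\sum_{i,\ell}Y_{i\ell}\le\rho\le1.$$
The blocks $I_\ell$ are exchangeable, so $E\sum_iY_{i\ell}\le\rho/L$.

The runs are disjoint and do not depend on the random assignment. Hence, for fixed $\ell$, the variables $Y_{i\ell}$ are independent, and
$$\mathrm{Var}\Bigl(\sum_iY_{i\ell}\Bigr)\le\frac1k\sum_iEY_{i\ell}\le\frac1{kL}.$$
By Chebyshev's inequality and a union bound over $\ell$, Eq. (2) fails with probability at most $L\cdot L^4/(kL)=1/8$. By Markov's inequality, each attempt in Step 3 therefore succeeds with probability at least $1/2$.

*Number and sizes of the pieces.* Consider a type with $n'$ indices. After $i$ successful attempts, at most $4^{-i}n'$ of them remain. The type thus yields at most $1+\log_4n$ pieces, and the square roots of their sizes sum to at most $2\sqrt{n'}$. It follows that $P\le Q^{k+1}$. Cauchy–Schwarz over the types gives $n_*\le4Gn$. Each box has at most $k+L$ blocks by construction.

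An attempt needs ranks only for sets obtained by intersecting an interval of $[d]$ with $[d]\setminus H$ or with some $I_\ell$. There are $O(d^2L)$ such sets. For each of them, and for each singleton in Step 1, all ranks are found by sorting the at most $n$ distinct patterns by weight. Hence Algorithm 1 takes $nQ^{O(k)}$ expected operations.

*Sizes of the boxes.* Consider the factor $V_\ell=\{\alpha_{I_\ell}:\alpha\in\Gamma\}$. Pad each list of runs with empty runs to length $2k$. A member of $V_\ell$ is then determined by three choices:

- the endpoints of the runs, in at most $(d+1)^{2k}$ ways;
- the integers $s_i=\lceil\log_2r_{J_i\cap I_\ell}(\alpha)\rceil$, in at most $(2+\log_2n)^{2k}$ ways;
- the patterns on the sets $J_i\cap I_\ell$, in at most $\prod_i2^{s_i}\le2^{2k}n^{\rho/L+1/L^2}$ ways, by (R2) and Eq. (2).

Consequently,
$$|V_\ell|\le Q^{2k}n^{\rho/L+1/L^2}\le N:=Q^{2k}n^{2/L}.$$
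For $j\in H$, we have $\alpha_j<r_j(\alpha)\le\min(2^{t_j},q_j)$. Thus the box does contain $\Gamma$, and
$$|V|\le\prod_{j\in H}2^{t_j}\cdot Q^{2kL}n^{\rho+1/L}=2^{|H|}Q^{2kL}n^{1+1/L}\le Q^{3kL}n^{1+1/L}. \tag{10}$$

*Cost of a batch.* Let $Z$ be a random grid for $V$, so that $|Z|=|V|$. The blocks from $H$ satisfy condition (a) of Lemma 3, and the other blocks satisfy condition (b). Lemma 3 with $U=V$ therefore computes $\kappa_V$ and $\hat\kappa$ on $Z$. Once the residuals are known, it also computes the contribution of $Z$ to Eq. (3). For this we store only the number and the sum of the labels at each point.

It remains to evaluate the snapshot $p_c$ on $Z$. Its support is all of $\Lambda$, which need not lie in $V$. Let $A_1,\dots,A_{b'}$, with $b'\le b$, be the blocks of $V$. Group the indices $\alpha\in\Lambda$ by the vector of integers $s_i=\lceil\log_2r_{A_i}(\alpha)\rceil$. There are at most $Q^b$ groups.

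Each group lies in the box $U$ whose $i$-th factor consists of the patterns on $A_i$ of rank at most $2^{s_i}$. By (R1) and (R2), $|U|\le2^bn$, and the factors on singleton blocks are initial segments. Pad the coefficients of the group with zeros, apply Lemma 3, and add the results over the groups.

A batch has $PR=Q^{O(k)}$ grids, and $q\le n$. By Eq. (10), its total cost is at most
$$Q^{O(k)}\,\theta N\,\bigl(2^bn+Q^{3kL}n^{1+1/L}\bigr)=\theta\,n^{1+3/L}Q^{O(L^5)}.$$
This also covers drawing the grids and issuing the expected $16n_*$ queries. ∎

### A.5 Proof of Theorem 3

Group the indices by the vector with entries $t_j=\lceil\log_2(\alpha_j+1)\rceil$. Take the groups as pieces, with singleton blocks and boxes $\prod_j\{0,\dots,\min(2^{t_j},q_j)-1\}$.

Downward closure gives $\prod_j(\alpha_j+1)\le n$ for every $\alpha\in\Lambda$. Hence each box has at most $2^dn$ elements, and $\sum_jt_j\le d+\log_2n$. Since $d=o(\log n)$, the number of pieces satisfies
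$$P\le\binom{2d+\lceil\log_2n\rceil}{d}=n^{o(1)}.$$
By Cauchy–Schwarz, $n_*\le Pn$.

A batch has $2^{d+3}P^2$ grids. On each grid, all the required computations take $O(P)$ applications of Lemma 3, with $N=1$ and every block of kind (a). A batch therefore costs $O(d\theta4^dP^3n)=\theta n^{1+o(1)}$ expected operations. Lemmas 1 and 2 complete the proof. ∎
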